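# Arbitrarily Tight Sensitivity Bounds with Near-Optimal Memory for Incremental and Decremental Data Modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When instances are added to or removed from a large training set, sensitivity analysis bounds the updated classifier without retraining it. We propose the sketch test, which stores a small summary of the original data and returns bounds of any prescribed tightness, at a cost independent of the number of unmodified instances. Let $d$ be the dimension, $C$ the regularization constant and $\Delta$ the distance moved by the classifier. For logistic regression with $\Delta\le 1/2$, a summary of $O(d/(C\varepsilon))$ numbers gives bounds of half-width $\varepsilon\Delta$. With the $O(d^2)$ storage of a Newton step, the test improves the worst-case Newton bound by a factor of order $d$. For the L2-SVM, $\tilde O(d/(C\varepsilon)^2)$ numbers suffice. We prove that both storage rates are optimal in high dimension, up to logarithmic factors.

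## 1. INTRODUCTION

The training set of a large classifier often changes a little after training. One then wants to know how far a coefficient can move, or whether a prediction can flip. Both questions ask for bounds on a linear score $\eta^\top w_1^\star$ of the updated coefficient vector, computed without reading the unmodified data. Existing methods fall into two groups.

The first group encloses $w_1^\star$ in a region built from the old solution and the modified instances. Okumura et al. [1] obtain a sphere, and Hanada et al. [2] use the duality gap to treat more general regularizers and modifications. The radius of the sphere is at least half of the change $\Delta=\|w_1^\star-w_0^\star\|$ that it is meant to estimate. The segment test of Zhou et al. [3], which is our starting point, cuts the sphere with a half space. That half space is derived by dropping Taylor terms, and we show below that it can exclude $w_1^\star$.

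The second group stores derivatives. One Newton step needs $d^2$ numbers and has quadratic error [4]. Rubinstein and Hopkins [5] sharpen its analysis under local assumptions. Higher-order expansions need higher-order tensors [6], while low-rank Hessians save space but keep the Newton remainder [7]. These analyses require more smoothness than the squared hinge loss has. Gunn [8] predicts the effect of deletions for general stable algorithms, with additive error $\varepsilon$, a failure probability per query and the storage of $\tilde O(\varepsilon^{-2})$ models.

One can also compress the objective itself. Sampling uses order $\varepsilon^{-2}$ instances [9], and discrepancy methods use order $\sqrt d/\varepsilon$ instances, that is, $d^{3/2}/\varepsilon$ numbers [10]. Related upper and lower bounds for attention appear in [11, 12]. Space lower bounds are known for loss evaluation and streaming SVMs [13, 14, 15] and for unlearning [16]. To our knowledge, the memory needed to bound an updated classifier to a given accuracy has not been determined.

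We summarize the *change* of the gradient around $w_0^\star$ and track the error of this summary through gradient descent. The contributions are the following.

- Firstly, our bounds are never wider than the sphere bounds and can be made narrower by any prescribed factor (Theorem 4).
- Secondly, for logistic regression we improve the worst-case bound of each fixed-order expansion, from the Newton step upward, by a power of $d$ at the same order of storage.
- Thirdly, we prove memory lower bounds for arbitrary tests. They match our upper bounds in $d$, $C$ and $\varepsilon$, up to logarithms, and they separate logistic regression from the L2-SVM (Theorems 5–7).

**Table 1.** Worst-case orders for fixed $C$ and $j$. Rows marked * concern logistic regression with $\Delta\le1/2$. The last row holds with high probability, down to a tolerance $s_0$.

| Method | Stored numbers | Half-width |
|---|---|---|
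| Sphere [1] | $d$ | $\Delta$ |
| Newton step* [4, 5] | $d^2$ | $\Delta^2$ |
| Tensors up to order $j$* (cf. [6]) | $d^j$ | $\Delta^j$ |
| Sketch test* | $d/\varepsilon$ | $\varepsilon\Delta$ |
| Sketch test* | $d^j$ | $\Delta^j/d^{j-1}$ |
| Sketch test, any smooth loss | $\tilde O(d/\varepsilon^2)$ | $\varepsilon\max(\Delta,s_0)$ |

Section 2 fixes the notation and the tasks. Section 3 constructs the test, Section 4 proves its optimality, and Section 5 discusses its limits.

## 2. NOTATION AND BACKGROUND

### 2.1 Problem Setup

The original data set $\mathcal D_0$ has $n_0$ instances. Adding a set $\mathcal A$ of $n_{\mathcal A}$ instances and removing a set $\mathcal S$ of $n_{\mathcal S}$ instances gives $\mathcal D_1$, of size $n_1$. Put $P_{up}=(n_{\mathcal A}+n_{\mathcal S})/n_0$ and $\nu=n_0/n_1$. With $z_i=y_ix_i\in\mathbb R^d$, let $w_k^\star$ minimize

$$F_k(w)=\frac C2\|w\|^2+\frac1{n_k}\sum_{i\in\mathcal D_k}\phi(z_i^\top w),\qquad k=0,1 .$$

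The loss $\phi\ge0$ is convex and $\phi'$ is $\beta$-Lipschitz. This covers both losses studied in [3]:

- the L2-SVM, $\phi(t)=(1-t)_+^2$, with $\beta=2$;
- logistic regression, $\phi(t)=\log(1+e^{-t})$, with $\beta=1/4$.

We normalize $\|z_i\|\le1$. Data of norm at most $B$ reduce to this case on replacing $C$ by $C/B^2$ and $w$ by $Bw$. Running times count arithmetic operations and evaluations of $\phi'$.

Write

$$\kappa=1+\beta/C,\qquad \delta^\star=w_1^\star-w_0^\star,\qquad \Delta=\|\delta^\star\|,\qquad g=\nabla F_1(w_0^\star).$$

Because $\nabla F_0(w_0^\star)=0$, the vector $g$ can be computed from the modified instances:

$$n_1g=(n_{\mathcal A}-n_{\mathcal S})Cw_0^\star+\Big(\sum_{i\in\mathcal A}-\sum_{i\in\mathcal S}\Big)\phi'(z_i^\top w_0^\star)z_i .$$

Define

$$h_i(t)=\phi'(z_i^\top w_0^\star+t)-\phi'(z_i^\top w_0^\star),\qquad G(\delta)=\frac1{n_0}\sum_{i\in\mathcal D_0}h_i(z_i^\top\delta)z_i .$$

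Then

$$\nabla F_1(w_0^\star+\delta)=g+C\delta+\nu G(\delta)+\frac1{n_1}\Big(\sum_{i\in\mathcal A}-\sum_{i\in\mathcal S}\Big)h_i(z_i^\top\delta)z_i. \tag{1}$$

Only $G$ involves the unmodified data, and it does not depend on the modification.

A *sketch with error $e$* is a map $\tilde G$ with $\|\tilde G(\delta)-G(\delta)\|\le e(\|\delta\|)$, where $e$ is a known nondecreasing function. We set $e=\infty$ beyond the range covered by the sketch.

Taking difference quotients of $\phi'$, we have for all $w,w'$

$$\nabla F_1(w)-\nabla F_1(w')=H(w-w'),\qquad H=CI+\frac1{n_1}\sum_{i\in\mathcal D_1}\theta_iz_iz_i^\top, \tag{2}$$

with some $\theta_i\in[0,\beta]$. In particular $CI\preceq H\preceq\kappa CI$.

### 2.2 Sensitivity analysis tasks

We seek bounds $L(\eta)\le\eta^\top w_1^\star\le U(\eta)$ for the two tasks of [1, 3].

**Task 1. Sensitivity of coefficients.** Here $\eta$ is a coordinate vector, and the quality of the bounds is their width $U-L$.

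**Task 2. Sensitivity of test instance labels.** Here $\eta$ is a test instance. Its updated label is determined when $L$ and $U$ have the same sign.

## 3. SENSITIVITY ANALYSIS VIA SKETCH TEST

### 3.1 Region Test

#### 3.1.1 Sphere

**Lemma 1 (Sphere Region [1]).** The vector $w_1^\star$ lies in the ball with center $w_c=w_0^\star-g/(2C)$ and radius $r=\|g\|/(2C)$. Moreover, $2r/\kappa\le\Delta\le2r$.

*Proof.* By (2), $-g=H\delta^\star$. This gives the bounds on $\Delta$. It also gives $C\|\delta^\star\|^2+g^\top\delta^\star\le0$, which describes the ball. ∎

**Proposition 1 (Failure of the Segment Test).** The bounds of [3, Theorem 3] can be false for arbitrarily small $P_{up}$.

*Proof.* In our notation the half space of [3, Theorem 2] is

$$\Big(\sum_{i\in\mathcal S}\phi'(z_i^\top w_0^\star)z_i\Big)^{\!\top}(w-w_0^\star+g/C)\le0 .$$

Take the L2-SVM with $d=C=1$, and let $\mathcal D_0$ contain $N$ copies each of $z=1/2$ and $z=-1/2$. Then $w_0^\star=0$. Replace one copy of $1/2$ by $1$, so that $g=-1/(2N)$.

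The sphere is $[0,1/(2N)]$ and the half space is $w\ge1/(2N)$. Both segment bounds on $w_1^\star$ therefore equal $1/(2N)$. Solving $F_1'(w)=0$ gives $w_1^\star=2/(6N+3)<1/(2N)$. ∎

#### 3.1.2 Sketch region

Given a sketch, let $\tilde g(\delta)$ be the right side of (1) with $\tilde G$ in place of $G$. Starting from $\delta_0=0$ and $R_0=2r$, compute

$$\delta_{t+1}=\delta_t-\frac{\tilde g(\delta_t)}{\kappa C},\qquad R_{t+1}=\Big(1-\frac1\kappa\Big)R_t+\frac{\nu\,e(\|\delta_t\|)}{\kappa C}. \tag{3}$$

If an iterate leaves the range of the sketch, we stop and report an infinite radius.

**Theorem 1 (Sketch Region).** For every $T$, we have $\|\delta_T-\delta^\star\|\le R_T$. If $\bar\Delta\ge\Delta$ and $\nu e(2\bar\Delta)\le C\bar\Delta$, then

$$R_T\le2r\exp(-T/\kappa)+\nu e(2\bar\Delta)/C .$$

*Proof.* By (2), an exact gradient step of length $1/(\kappa C)$ contracts the distance to the minimizer by the factor $1-1/\kappa$. Hence

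$$\|\delta_{t+1}-\delta^\star\|\le\Big(1-\frac1\kappa\Big)\|\delta_t-\delta^\star\|+\frac{\nu e(\|\delta_t\|)}{\kappa C}. \tag{4}$$

The first claim follows by induction from $\Delta\le2r$.

For the second, suppose $\|\delta_t-\delta^\star\|\le\bar\Delta$, as holds at $t=0$. Then $\|\delta_t\|\le2\bar\Delta$, and (4) gives $\|\delta_{t+1}-\delta^\star\|\le\bar\Delta$. Thus $e(\|\delta_t\|)\le e(2\bar\Delta)$ for all $t$. Summing the geometric series in (3) finishes the proof. ∎

The radius $R_T$ is computed without knowing $\Delta$. The sketch need not be the gradient of any function, a freedom we use in Theorem 3.

#### 3.1.3 Sampled sketch

Our first sketch samples the centered gradients used in variance reduction [17]. Its analysis is a dimension-free uniform convergence argument of the kind found in [18].

**Theorem 2 (Sampled Sketch).** Let $0<s_0\le s_1$, $\alpha\in(0,1)$ and $k_0=1+\lceil\log_2(s_1/s_0)\rceil$. Draw $i_1,\dots,i_m$ independently and uniformly from $\mathcal D_0$, and set

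$$\tilde G(\delta)=\frac1m\sum_{k=1}^mh_{i_k}(z_{i_k}^\top\delta)z_{i_k}.$$

With probability at least $1-\alpha$, this sketch has error

$$e(s)=\tau\max(s,s_0)\quad(s\le s_1),\qquad \tau=\frac{2\beta\big(8+\sqrt{2\log(k_0/\alpha)}\big)}{\sqrt m}.$$

*Proof.* Fix $s>0$. For $\xi,\eta$ in the unit ball put

$$f_i(\xi,\eta)=\frac{h_i(sz_i^\top\xi)}{\beta s}\cdot z_i^\top\eta .$$

Both factors lie in $[-1,1]$, so

$$|f_i(\xi,\eta)-f_i(\xi',\eta')|^2\le2\big(z_i^\top(\xi-\xi')\big)^2+2\big(z_i^\top(\eta-\eta')\big)^2 .$$

The Sudakov–Fernique inequality [19] says that a centered Gaussian process with smaller increments has a smaller expected supremum. Condition on the sample, and let $\gamma_k$ be independent standard Gaussians. Comparison with a process linear in $(\xi,\eta)$ gives

$$\mathbb E\sup_{\xi,\eta}\sum_k\gamma_kf_{i_k}(\xi,\eta)\le2\sqrt2\;\mathbb E\Big\|\sum_k\gamma_kz_{i_k}\Big\|\le2\sqrt{2m}.$$

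Let $Z=\sup_{\|\delta\|\le s}\|\tilde G(\delta)-G(\delta)\|/(\beta s)$. Gaussian symmetrization gives

$$\mathbb EZ\le\frac{\sqrt{2\pi}}m\cdot2\sqrt{2m}\le\frac8{\sqrt m}.$$

Changing one sample changes $Z$ by at most $2/m$. McDiarmid's inequality therefore gives $\Pr(Z>\mathbb EZ+u)\le\exp(-mu^2/2)$.

Take a union bound over $s=2^ls_0$ with $0\le l<k_0$. Every $\delta$ with $\|\delta\|\le s_1$ lies in one of these balls whose radius is at most $2\max(\|\delta\|,s_0)$. ∎

#### 3.1.4 Corrected sketch

For logistic regression the rate $m^{-1/2}$ can be improved to $m^{-1}$ with no loss in the dimension. We use tensor features, as in [10, 11, 12]. We first apply Maurey's sampling argument [20], and then correct its residual by matching pursuit [21] at *query* points. Each stage gains a factor $m^{-1/2}$. Part (b) replaces the second stage by a higher-order singular value decomposition [22].

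**Theorem 3 (Corrected Sketch).** Let $\phi$ be the logistic loss and fix an integer $j\ge1$. For every $\mathcal D_0$ and every integer $m\ge1$:

(a) There is a sketch with storage and evaluation time $O(d^j+md)$ and error

$$e(s)=\frac{s^j}{2m}\qquad(s\le1).$$

(b) A sketch with the same error, and with storage and evaluation time $O(d^j+md+m^3)$, can be built deterministically in time polynomial in $n_0$, $d$ and $m$.

*Proof.* **Step 1: factorization.** We have $\phi'(t)=\frac12\tanh(t/2)-\frac12$, and $|\tanh\zeta|\le1$ when $|\operatorname{Im}\zeta|\le\pi/4$. Put $b=\pi/2$ and expand $h_i(t)=\sum_{p\ge1}a_{ip}t^p$. Parseval's identity for $\frac12\tanh((z_i^\top w_0^\star+t)/2)$ on the circle $|t|=b$ gives

$$\sum_{p\ge1}a_{ip}^2b^{2p}\le\frac14 .$$

In the Hilbert space $\mathcal H=\bigoplus_{p\ge j}(\mathbb R^d)^{\otimes p}$ define

$$\Phi_i=\big(a_{ip}b^pz_i^{\otimes p}\big)_{p\ge j},\qquad \Psi(\delta)=\big(b^{-p}\delta^{\otimes p}\big)_{p\ge j}.$$

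Then $\|\Phi_i\|\le1/2$. Since $\sum_{p\ge1}b^{-2p}<1$, also $\|\Psi(\delta)\|\le\|\delta\|^j$ for $\|\delta\|\le1$. For such $\delta$,

$$G(\delta)=G_{<j}(\delta)+A\Psi(\delta),\qquad A=\frac1{n_0}\sum_{i\in\mathcal D_0}z_i\Phi_i^\top:\mathcal H\to\mathbb R^d .$$

Here $G_{<j}$ collects the Taylor terms of degree below $j$. We store it exactly in $O(d^j)$ numbers. It is zero when $j=1$.

**Step 2: selecting instances.** The operators $X_i=z_i\Phi_i^\top-A$ have mean zero, and their mean squared Hilbert–Schmidt norm is at most $1/4$. So for any operator $S$, some $i$ satisfies $\|S+X_i\|_F^2\le\|S\|_F^2+1/4$. Choosing $m$ indices successively in this way gives

$$A_m=\frac1m\sum_{k=1}^mz_{i_k}\Phi_{i_k}^\top,\qquad \|A-A_m\|_F^2\le\frac1{4m}. \tag{5}$$

Each term of $A_m\Psi(\delta)$ takes $O(d)$ time to evaluate, because

$$\Phi_i^\top\Psi(\delta)=h_i(z_i^\top\delta)-\sum_{p<j}a_{ip}(z_i^\top\delta)^p .$$

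**Step 3: correction, proving (a).** Start with $E=A-A_m$. Suppose there are a unit vector $\xi$ and a number $t\in(0,1]$ such that

$$\psi=\Psi(t\xi)/t^j,\qquad v=E\psi\qquad\text{satisfy}\qquad\|v\|>\frac1{2m}.$$

Store $(v,\xi,t)$ and replace $E$ by $E-v\psi^\top$. Since $\|\psi\|\le1$,

$$\|E-v\psi^\top\|_F^2=\|E\|_F^2-(2-\|\psi\|^2)\|v\|^2<\|E\|_F^2-\frac1{4m^2}.$$

By (5), this can happen fewer than $m$ times. At termination, $\|E\Psi(\delta)\|\le\|\delta\|^j/(2m)$ on the whole unit ball.

Take $\tilde G=G_{<j}+(A-E)\Psi$. It is the sum of $G_{<j}$, of $A_m\Psi$, and of one term for each stored triple:

$$v\,\psi^\top\Psi(\delta)=v\,\frac{(\xi^\top\delta/b^2)^j}{1-t\,\xi^\top\delta/b^2}. \tag{6}$$

Each such term takes $O(d)$ space and time.

**Step 4: projection, proving (b).** Let $k=8m$ and $\|\delta\|\le1$. First discard all degrees above $p_0=\lceil\log_b(3k)\rceil$. This changes $A\Psi(\delta)$ by at most $\frac12b^{-p_0}\|\delta\|^j\le\|\delta\|^j/(6k)$.

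Apply Step 2 to the truncated features with $k^2$ indices, and call the result $\tilde A$. This adds an error of at most $\|\delta\|^j/(2k)$.

Let $P$ project onto the top $k$ left singular vectors of $\tilde A$, with $P=I$ if $k\ge d$. The nuclear norm of $\tilde A$ is at most $1/2$, so $\|(I-P)\tilde A\|\le1/(2k)$.

The degree-$p$ block of $\tilde A$ is a symmetric $(p+1)$-linear form $\mathcal T_p$. For a unit vector $\eta$, the difference

$$\mathcal T_p(\eta,\delta,\dots,\delta)-\mathcal T_p(P\eta,P\delta,\dots,P\delta)$$

telescopes into $p+1$ terms, each with one argument in the range of $I-P$. By symmetry we may move that argument to the first position, so each term is at most $\|\delta\|^p/(2k)$ in absolute value. Therefore

$$\|\tilde A\Psi(\delta)-P\tilde A\Psi(P\delta)\|\le\frac{\|\delta\|^j}{2k}\sum_{p\ge1}(p+1)b^{-p}\le\frac{3.3\,\|\delta\|^j}k .$$

The three errors sum to at most $4\|\delta\|^j/k=\|\delta\|^j/(2m)$.

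To evaluate $P\tilde A\Psi(P\delta)$, store an orthonormal basis of the range of $P$, the coordinates of the $k^2$ projected instances, and their Taylor coefficients. This takes $O(dk+k^3)$ space and evaluation time.

Finally, the selection of indices and the $d\times d$ matrix $\tilde A\tilde A^\top$ involve the features only through the finite sums

$$\Phi_i^\top\Phi_{i'}=\sum_{p=j}^{p_0}a_{ip}a_{i'p}b^{2p}(z_i^\top z_{i'})^p .$$

The construction thus takes polynomial time. ∎

#### 3.1.5 Sketch test

We intersect the intervals given by Lemma 1 and Theorem 1. With $\hat w=w_0^\star+\delta_T$, set

$$L_{SK}(\eta)=\max\big\{\eta^\top w_c-r\|\eta\|,\ \eta^\top\hat w-R_T\|\eta\|\big\},$$

$$U_{SK}(\eta)=\min\big\{\eta^\top w_c+r\|\eta\|,\ \eta^\top\hat w+R_T\|\eta\|\big\}.$$

If $r=0$, the sphere bounds are already exact. Otherwise, for $\varepsilon\in(0,1]$ and an order $j\ge1$, use

$$T=\Big\lceil\kappa\log\frac{2\kappa}{\varepsilon\min(1,2r/\kappa)^{j-1}}\Big\rceil .$$

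**Theorem 4 (Sketch Test).** In each case below, one sketch, built from $\mathcal D_0$ alone, gives

$$L_{SK}(\eta)\le\eta^\top w_1^\star\le U_{SK}(\eta)$$

simultaneously for all $\eta$ and all modifications with $n_1\ge n_0/2$.

(a) *Logistic regression.* For each fixed $j\ge1$, a deterministic sketch of $W=O(d^j+\lceil 1/(C\varepsilon)\rceil d)$ numbers gives

$$U_{SK}-L_{SK}\le2\|\eta\|\min\{r,\ \varepsilon\Delta^j\}\qquad\text{whenever }\Delta\le1/2 .$$

It can be built in polynomial time if $O((C\varepsilon)^{-3})$ is added to $W$.

(b) *Any loss of Section 2.1.* Take $j=1$ and a tolerance $s_0>0$, and define $k_0$ as in Theorem 2 with $s_1=4\sqrt{2\phi(0)/C}+2s_0$. A sample of $m=\lceil O(\beta^2(C\varepsilon)^{-2}\log(2k_0/\alpha))\rceil$ instances, so $W=md$, gives with probability at least $1-\alpha$ valid bounds with

$$U_{SK}-L_{SK}\le2\|\eta\|\min\{r,\ \varepsilon\max(\Delta,s_0)\}.$$

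In both cases a modification costs $O(T(W+d(n_{\mathcal A}+n_{\mathcal S})))$ operations, and each $\eta$ then costs $O(d)$.

*Proof.* Validity follows from Lemma 1 and Theorem 1. Since $2r/\kappa\le\Delta$, the choice of $T$ gives $2r\exp(-T/\kappa)\le\varepsilon\Delta^j/2$. Also $\nu\le2$.

For (a), use Theorem 3 with $m=\lceil2^{j+1}/(C\varepsilon)\rceil$, and put $\bar\Delta=\Delta$. Then $2\bar\Delta\le1$ and

$$\nu e(2\bar\Delta)\le C\varepsilon\Delta^j/2\le C\bar\Delta .$$

Theorem 1 gives $R_T\le\varepsilon\Delta^j$.

For (b), choose $m$ so that $\tau\le C\varepsilon/8$, and put $\bar\Delta=\max(\Delta,s_0)$. From $F_k(w_k^\star)\le\phi(0)$ we get $\|w_k^\star\|\le\sqrt{2\phi(0)/C}$, so $2\bar\Delta\le s_1$. Then $\nu e(2\bar\Delta)\le C\varepsilon\bar\Delta/2$, and Theorem 1 gives $R_T\le\varepsilon\bar\Delta$. ∎

For example, take $j=2$ and $d\ge8/C$. With $O(d^2)$ numbers the half-width is $O(\Delta^2/(Cd))$, whereas the worst-case Newton bound is $O(r^2/C)$. For fixed $C$, the polynomial-time construction gains a factor of order $d^{2/3}$ at the same storage.

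### 3.2 Sensitivity analysis tasks

Under the hypotheses of Theorem 4, let $R=\varepsilon\Delta^j$ in case (a) with $\Delta\le1/2$, and $R=\varepsilon\max(\Delta,s_0)$ in case (b).

**Corollary 1 (Sensitivity of coefficients).** Every coefficient of $w_1^\star$ is enclosed in an interval of length at most $2\min(r,R)$.

**Corollary 2 (Sensitivity of test instance labels).** The sketch test determines every label that the sphere test determines. It also determines the label of every $x$ with $|x^\top w_1^\star|>2R\|x\|$.

*Proof.* For Corollary 1, take $\eta$ to be a coordinate vector. For Corollary 2, take $\eta=x$. The interval lies inside the sphere interval, contains $x^\top w_1^\star$ and has length at most $2R\|x\|$. Under the stated condition it cannot contain zero. ∎

## 4. OPTIMALITY RESULTS

An *$M$-bit test* stores $M$ bits about $\mathcal D_0$. It later receives $n_0$, the exact $w_0^\star$, the modified instances and a unit vector $\eta$, and it returns an interval. Computation and shared randomness are free.

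The test has *accuracy $\varepsilon$* if, for every $\mathcal D_0$, the following holds with probability at least $2/3$, simultaneously for all $\eta$ and all modifications with $P_{up}\le1/10$:

- the interval contains $\eta^\top w_1^\star$;
- its length is at most $2\varepsilon$ whenever $\Delta\le1/2$.

Let $M^\star$ be the least $M$ for which such a test exists. This definition asks only for absolute accuracy, so the lower bounds also apply to tests with half-width $\varepsilon\Delta^j$.

### 4.1 Sufficient memory

**Theorem 5 (Upper Bounds).** Let $C\le1$ and $\varepsilon\le1/2$. Then

$$M^\star=O\Big(\frac d{C\varepsilon}\log\frac d{C\varepsilon}\Big)\ \text{ (logistic)},\qquad M^\star=O\Big(\frac d{(C\varepsilon)^2}\log\frac d{C\varepsilon}\Big)\ \text{ (L2-SVM)}.$$

*Proof.* Use Theorem 3(a) with $j=1$, or Theorem 2 with $s_0=s_1=1$ and $\alpha=1/3$. Choose $m$ so that $e(1)\le C\varepsilon/8$.

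All stored parameters $z_i,v,\xi,t$ have norm at most one. Uniformly for $\|\delta\|\le1$, the terms $h_i(z_i^\top\delta)z_i$ and (6) are $O(1+\|w_0^\star\|)$-Lipschitz in these parameters, and $\|w_0^\star\|\le\sqrt{2/C}$. Rounding each coordinate toward zero to $O(\log(d/(C\varepsilon)))$ bits therefore leaves a sketch with error at most $C\varepsilon/4$ on the unit ball. Theorem 1, with $\bar\Delta=1/2$ and $T$ large, gives $R_T\le\varepsilon$. ∎

### 4.2 Necessary memory

We hide a random sign matrix in the data and read it through modifications. Recovering hidden signs through the spectrum of a kernel is an idea of Li, Wang and Woodruff [13], applied to loss values in [14, 15]. Here the signs must be recovered from the updated minimizer.

We use two standard facts [19], with absolute constants.

- **(F1)** A uniform $N\times d'$ sign matrix has expected operator norm $O(\sqrt N+\sqrt{d'})$.
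- **(F2)** (Hanson–Wright.) If $X$ is the difference of two independent uniform sign vectors and $\Pi$ is an orthogonal projection of rank $k$, then $\Pr(\|\Pi X\|^2<k)\le2\cdot2^{-c'k}$.

Let $Q$ project onto the last $d'$ coordinates of $\mathbb R^d$. Let $V$ range over $\{\pm1/\sqrt{d'}\}^{N\times d'}$, and denote its rows by $v_a$.

**Lemma 2 (Separation).** Let $\phi$ be either of the two losses, $C\le1$ and $N,d'\ge1/C$. Suppose that data sets $\mathcal D_V$ have a common size $n_0$, divisible by 10, and a common minimizer with $\|w_0^\star\|\le\min(2,1/(25C))$. Write $G_V$ for the map $G$ of $\mathcal D_V$. Suppose that vectors $\delta^{(1)},\dots,\delta^{(N)}$ of norm at most $10^{-4}$ and a symmetric $N\times N$ matrix $K$ satisfy:

1. $Qw_0^\star=Q\delta^{(a)}=0$, and $\big\|\frac1{n_0}\sum_{i\in\mathcal D_V}Qz_iz_i^\top Q\big\|\le\|V\|^2/N$.
2. $(I-Q)G_V(\delta^{(a)})$ does not depend on $V$, and the last $d'$ coordinates of $G_V(\delta^{(a)})$ form row $a$ of $KV$.
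3. $K$ has an eigenvalue $\lambda$ of multiplicity at least $q$.

Then, for an absolute constant $c>0$,

$$C\varepsilon\le c|\lambda|\sqrt{q/N}\quad\Longrightarrow\quad M^\star\ge cqd'-3 .$$

*Proof.* **Step 1: two data sets with the same stored bits.** Draw $V$ uniformly, and fix the randomness of the test so that it succeeds on at least $2/3$ of the data sets. By (F1) and Markov's inequality, $\|V\|^2/N\le c_0C$ with probability at least $5/6$, for an absolute constant $c_0$. Call $V$ *good* if both events hold. At least half of all $V$ are good.

By Cauchy–Schwarz, independent $V,V'$ are both good and produce the same $M$ bits with probability at least $2^{-M-2}$.

Let $\Pi$ project onto a $q$-dimensional subspace of the $\lambda$-eigenspace. Applying (F2) to $\Pi\otimes I_{d'}$ gives

$$\Pr\big(\|\Pi(V-V')\|_F^2<q\big)\le2\cdot2^{-c'qd'} .$$

Suppose $M<c'qd'-3$. Then some good pair with the same bits has $\|K(V-V')\|_F\ge|\lambda|\sqrt q$. For some row $a$,

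$$\|G_V(\delta^{(a)})-G_{V'}(\delta^{(a)})\|\ge|\lambda|\sqrt{q/N}. \tag{7}$$

**Step 2: a modification that moves $\mathcal D_V$ to $w=w_0^\star+\delta^{(a)}$.** Let $F_0$ be the objective of $\mathcal D_V$, and put $\xi=10\nabla F_0(w)+Cw$. Since $\nabla F_0$ is 3-Lipschitz,

$$\|\xi\|\le31\cdot10^{-4}+1/25<1/18,\qquad\|w\|\le3 .$$

Both losses satisfy $-\phi'\ge1/3$ on $[-1/2,1/2]$. By continuity, some $\theta\in[0,3]$ satisfies $-\theta\phi'(\theta\xi^\top w)=1$.

Add $n_0/10$ copies of $z=\theta\xi$, which has norm below one. Then

$$\nabla F_1(w)=\tfrac1{11}\big(\xi+\phi'(z^\top w)z\big)=0 .$$

So the updated minimizer is $w$, and $\Delta\le1/2$. By condition 1 and Cauchy–Schwarz,

$$\|Qz\|\le30\|QG_V(\delta^{(a)})\|\le60\cdot10^{-4}\sqrt{c_0C}\le\sqrt{c_0C}. \tag{8}$$

**Step 3: the same modification on $\mathcal D_{V'}$.** Let $F_1'$ be the resulting objective and $w'$ its minimizer. The test receives identical inputs in the two cases. Each returned interval therefore contains both $\eta^\top w$ and $\eta^\top w'$, and it has length at most $2\varepsilon$. Hence $u=w-w'$ has norm at most $2\varepsilon$.

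Let $H$ be the matrix in (2) for $F_1'$, and put

$$\gamma=Hu=\nabla F_1'(w)=\tfrac{10}{11}\big(G_{V'}(\delta^{(a)})-G_V(\delta^{(a)})\big).$$

Condition 2 gives $Q\gamma=\gamma$. Condition 1 and (8) give $\|QHQ\|\le c_1C$, where $c_1=1+2c_0$. By Cauchy–Schwarz in the inner product defined by $H$,

$$\|\gamma\|^4=(\gamma^\top Hu)^2\le(\gamma^\top H\gamma)(u^\top Hu)\le c_1C\|\gamma\|^3\|u\| .$$

Thus $\|\gamma\|\le2c_1C\varepsilon$. This contradicts (7) when $c$ is small enough. ∎

#### 4.2.1 L2-SVM

**Theorem 6 (Memory for the L2-SVM).** Let $C\le1/50$, let $\varepsilon$ be below an absolute constant, and let $d\ge\max\{2/C,\ 6\log_2\frac1{C\varepsilon}\}$. Then

$$M^\star=\Omega\Big(\frac d{(C\varepsilon)^2\log^4\frac1{C\varepsilon}}\Big).$$

*Proof.* For an integer $l\ge1$ chosen below, put $D=4l+2$, $N=2^D$, $d'=d-D-1$ and $\rho=10^{-4}$. For $a\in\{\pm1\}^D$ define

$$z_a=\tfrac12\big(1,\ a/\sqrt D,\ v_a\big),\qquad\delta^{(a)}=-\rho\big(0,\ a/\sqrt D,\ 0\big).$$

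Let $\mathcal D_V$ contain ten copies of each $z_a$ and $10N$ copies of $(\theta,0,0)$, where $\theta\in(0,1/4)$ solves $\theta(1-2\theta)=2C$.

At $(2,0,0)$ every $z_a$ has margin one and zero loss gradient, and the other instances balance the regularizer. So $w_0^\star=(2,0,0)$. Conditions 1 and 2 of Lemma 2 hold with

$$K_{aa'}=-\frac\rho{4ND}(a^\top a')_+ .$$

Each character $\chi_I(a)=\prod_{i\in I}a_i$ is an eigenvector of $K$, with eigenvalue $-\frac\rho{4D}\mathbb E[(\sum_ia_i)_+\chi_I(a)]$ for uniform $a$.

Take $|I|=2l+2$ and average first over two coordinates in $I$. If $S$ is the sum of the other $4l$ coordinates, then $S$ is even, and this average contributes

$$\tfrac14\big[(S+2)_+-2S_++(S-2)_+\big]=\tfrac12\mathbf 1\{S=0\}.$$

The sum of the remaining character over $\{S=0\}$ is the coefficient of $x^{2l}$ in $(1-x)^{2l}(1+x)^{2l}$, namely $(-1)^l\binom{2l}l$. Hence condition 3 holds with

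$$|\lambda|=\frac\rho{8D}16^{-l}\binom{2l}l=\Theta(4^{-l}l^{-3/2}),\qquad q=\binom{4l+2}{2l+2}=\Theta(16^ll^{-1/2}).$$

The accuracy hypothesis of Lemma 2 thus holds if $C\varepsilon\le c_24^{-l}l^{-7/4}$, for an absolute constant $c_2\le1$. Choose the largest such $l$. Then $l\le\log_4\frac1{C\varepsilon}$ and $q=\Omega((C\varepsilon)^{-2}l^{-4})$.

For small $\varepsilon$ we have $N\ge q\ge1/C$ and $d'\ge d/2\ge1/C$. Lemma 2 gives the claim. ∎

#### 4.2.2 L2-Logistic Regression

The case $J=1$ below resembles the lower bound for covariance sketches [23]. Larger $J$ reaches memory beyond $d^2$, where the Hessian no longer holds enough information.

**Theorem 7 (Memory for Logistic Regression).** Fix an odd integer $J\ge1$. Let $C\le1$, let $\varepsilon$ be below a constant depending on $J$, and let $d\ge\max\{2/C,\ 2J(C\varepsilon)^{-1/J}\}$. Then

$$M^\star=\Omega_J\Big(\frac d{C\varepsilon}\Big).$$

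*Proof.* For an integer $k\ge2$ chosen below, put $N=k^J$ and $d'=d-Jk$. For $a\in\{1,\dots,k\}^J$, let $u_a\in\mathbb R^{Jk}$ be $J^{-1/2}$ times the concatenation of the coordinate vectors of $\mathbb R^k$ with indices $a_1,\dots,a_J$. Define

$$z_a=\tfrac12(u_a,v_a),\qquad\delta^{(a)}=\rho(u_a,0).$$

Let $\mathcal D_V$ contain five copies of each of $z_a$ and $-z_a$. Then $w_0^\star=0$ and $h_i(t)=\frac12\tanh(t/2)$. Conditions 1 and 2 of Lemma 2 hold with

$$K_{aa'}=\frac{f(\#\{i:a_i=a_i'\})}{4N},\qquad f(t)=\tanh\frac{\rho t}{4J}.$$

Let $f_p$ be the $p$-th forward difference of $f$ at zero. As $\rho\to0$,

$$f_J=\Big(\frac\rho{4J}\Big)^J\big(\tanh^{(J)}(0)+o(1)\big).$$

Every odd derivative of $\tanh$ at zero is nonzero. We may therefore fix $\rho\le10^{-4}$, depending only on $J$, with $f_J\ne0$.

Newton's formula $f(t)=\sum_{p=0}^Jf_p\binom tp$, valid for $t=0,\dots,J$, gives

$$4NK_{aa'}=\sum_{I\subseteq\{1,\dots,J\}}f_{|I|}\prod_{i\in I}\mathbf 1\{a_i=a_i'\}.$$

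Each summand with $|I|<J$ has an all-ones matrix as a tensor factor, so it vanishes on $(\mathbf 1^\perp)^{\otimes J}$. The remaining summand is $f_J$ times the identity. Condition 3 thus holds with

$$\lambda=\frac{f_J}{4N},\qquad q=(k-1)^J\ge2^{-J}N .$$

The accuracy hypothesis of Lemma 2 holds if $C\varepsilon\le c_J/N$, for a constant $c_J\le1$. Take $k=\lfloor(c_J/(C\varepsilon))^{1/J}\rfloor$. For small $\varepsilon$ we have $k\ge2$ and $N\ge2^{-J}c_J/(C\varepsilon)\ge1/C$. Also $d'\ge d/2\ge1/C$. Lemma 2 gives the claim. ∎

In both constructions, all the data sets have the same margins, instance norms and feature norms. The lower bounds therefore persist if the test receives these quantities for free, as duality-gap methods do [2]. In particular, for fixed $C$ in the stated ranges and large $d$, no valid cut built from the information used in [3] can gain more than a constant factor over the sphere in the worst case.

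Theorem 7 with an odd $J>j$ also shows that the factor $d^{j-1}$ in Table 1 is optimal up to logarithms, among guarantees that hold for all $\Delta\le1/2$ with $\tilde O(d^j)$ bits.

## 5. CONCLUSION

The sketch test gives valid bounds of any prescribed tightness, at a cost that does not grow with the unmodified data. In the ranges of Theorems 6 and 7, the memory needed for accuracy $\varepsilon$ is $\tilde\Theta(d/(C\varepsilon))$ for logistic regression and $\tilde\Theta(d/(C\varepsilon)^2)$ for the L2-SVM.

Some limits remain. The smallest logistic sketch requires a nonconvex search during preprocessing, and for $j=1$ our polynomial-time construction matches its size only when $d=\Omega((C\varepsilon)^{-2})$. The logistic rate is proved for $\Delta\le1/2$, and larger changes are covered by the sampled sketch. All results are worst-case guarantees, and we have not evaluated the test experimentally.
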